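\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{con}{Condition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\cov}{{\rm cov}}
\newcommand{\var}{{\rm var}}
\newcommand{\HH}{{\cal H}}
\newcommand{\ZZ}{{\cal Z}}
\newcommand{\FF}{{\cal F}}
\newcommand{\DD}{{\cal D}}
\newcommand{\NN}{{\cal N}}
\newcommand{\RR}{{\cal R}}
\newcommand{\eps}{\varepsilon}

\title{Information bounds and efficient estimation in censored transformation models with many strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center} Abstract \end{center}

We consider right censored failure times from $n$ strata of size $m$. The strata share the Euclidean parameter of a transformation model, but each has its own unknown transformation, censoring law and covariate law. For analytic core hazards we show that the information bound changes when $\log n$ is of order $m$. If $\log n\le c_1m$, the usual one-sample bound is attained, by means of a jackknife whose bias is exponentially small. If $\log n\ge c_2m$, every estimator is limited by a second, smaller information matrix. The second bound is attained when the core hazards span a finite dimensional space. In the proportional odds model it rules out estimation at the parametric rate. Among scale regression models with a nonzero coefficient, the two bounds agree only under proportional hazards.

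\section{Introduction}

Survival data often come in strata, such as hospitals, regions or matched sets, and it is seldom reasonable to assume that time runs at the same speed in all of them. The stratified version of Cox's model \cite{cox,hp} therefore gives each stratum its own baseline hazard. More generally, a stratified transformation model specifies the cumulative hazard of a subject with covariate $z$ in stratum $i$ as
\begin{equation}\label{model}
\bar A_i(t,z)=A(\Gamma_i(t),\theta,z),\qquad i=1,\dots,n .
\end{equation}
Here $A$ is a known core model with hazard rate $\alpha$, and the $\Gamma_i$ are unknown continuous increasing functions. The choice $A(x,\theta,z)=xe^{\theta^Tz}$ gives proportional hazards, and $A(x,\theta,z)=\log(1+xe^{\theta^Tz})$ gives proportional odds.

The case of a single stratum is well understood. Nonparametric maximum likelihood is efficient in a wide class of models \cite{mrv,zl}. Dabrowska \cite{d1,d2} expressed the efficient score for a general core model through a Fredholm equation and constructed estimators that attain the resulting information $\Sigma_0$. With $n$ strata of $m$ subjects, the natural benchmark for the covariance matrix is $(nm\bar\Sigma_0)^{-1}$, where $\bar\Sigma_0$ is the average of the stratum informations. In this paper we ask how many strata there can be before this benchmark ceases to be attainable.

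The difficulty is the one identified by Neyman and Scott \cite{ns}. Pooling reduces the variance but not the bias, so a bias of order $1/m$ in each stratum is harmless only if $n=o(m)$. For finite dimensional nuisance parameters, modified likelihoods and jackknives extend this range to higher powers of $m$ \cite{sar,hn,dj}. For fixed $m$, the parametric rate is tied to the existence of exactly unbiased estimating functions. In binary panel models these exist for special links \cite{cha,bon,ddm}, while for other links one has identification bounds that shrink rapidly with $m$ \cite{cfhn}. In model (\ref{model}) two exactly unbiased functions are classical: the partial likelihood score under proportional hazards, and the score of the rank likelihood in the absence of censoring \cite{br}. Neither applies to censored data from other core models, and we know of no efficiency theory for such data when the number of strata grows.

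The answer involves a second information matrix. Write $\ell=\log\alpha$, with a dot for the derivative in $\theta$ and a prime for the derivative in $x$. The matrix $\Sigma_0$ is obtained by projecting $\dot\ell$ off the functions
$$
g(t)+\frac{\alpha'}{\alpha}(\Gamma(t),\theta,z)\int_0^tg\,d\Gamma .
$$
The link between the two coefficients is the source of the Fredholm equation. We define $\Sigma_\infty$ by removing this link and admitting derivatives of every order, that is, by projecting $\dot\ell$ off all finite sums
$$
\sum_{p\ge0}w_p(t)\,\frac{\alpha^{(p)}}{\alpha}(\Gamma(t),\theta,z).
$$
For positive analytic core hazards and a finite follow-up period, we prove that there are constants $0<c_1<c_2<\infty$ with the following properties.
\begin{itemize}
\item[(a)] If $m\to\infty$ and $\log n\le c_1m$, the bound given by $\Sigma_0$ is attained, uniformly in the nuisance parameters of all strata.
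\item[(b)] If $n\to\infty$ and $\log n\ge c_2m$, the local minimax risk is at least that given by $\Sigma_\infty$.
\item[(c)] If the core hazards span a finite dimensional space, $\Sigma_\infty$ is nonsingular and $m\to\infty$, the bound given by $\Sigma_\infty$ is attained with no restriction on $n$.
\end{itemize}
No smoothness of the transformations or of the censoring laws is assumed. In the proportional odds model $\Sigma_\infty$ is singular, so the problem passes from full efficiency to loss of the parametric rate within a constant factor in $\log n$. We do not determine what happens between $c_1m$ and $c_2m$.

Section 2 proves (b). The main step shows that, if censoring laws are allowed to take negative values, a transformation can jump forward without producing any failures or any other visible trace. Such signed laws can be imitated by genuine ones at a cost exponential in $m$, and exponentially many strata can pay this cost. Section 3 compares the two matrices in examples. Section 4 describes the estimators used for (a) and (c), and Section 5 contains their analysis.

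\section{Information bounds}

\subsection{Assumptions and notation}

An observation is $O=(X,\delta,Z)$, where $X=T\wedge T'$ and $\delta=1(T\le T')$. The failure time $T$ and the censoring time $T'$ are conditionally independent given $Z$. The covariate space $\ZZ$ and the parameter set $\Theta\subset\mathbb R^d$ are compact Euclidean sets. We fix constants $\tau>0$, $0<\gamma_0<\gamma_1$ and $0<\pi<1$, and a probability measure $\mu_*$ on $\ZZ$.

\begin{con}\label{c1}
\begin{itemize}
\item[(i)] The real function $\ell(x,\theta,z)=\log\alpha(x,\theta,z)$ extends to $(x,\theta)$ in a complex neighbourhood of $[0,\gamma_1]\times\Theta$. The extension is continuous in $(x,\theta,z)$ and holomorphic in $(x,\theta)$.
\item[(ii)] For each $\theta\in\Theta$ the matrix $\int_0^{\gamma_0}{\rm Var}_{\mu_*}[(\dot A/\alpha)(x,\theta,Z)]\,dx$ is positive definite.
\item[(iii)] If $h:[0,\gamma_0]\to[0,\gamma_1]$ and $A(x,\theta,z)=A(h(x),\theta',z)$ for all $x\le\gamma_0$ and all $z$ in the support of $\mu_*$, then $\theta=\theta'$.
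\end{itemize}
\end{con}

Parts (ii) and (iii) express local and global identifiability. The nuisance parameter is $\eta=(\Gamma,G,\mu)$, where $G(\cdot|z)$ is the conditional law of $T'$ and $\mu$ is the law of $Z$. It ranges over the set $\HH$ defined as follows.

\begin{con}\label{c2}
\begin{itemize}
\item[(i)] $\Gamma$ is continuous and strictly increasing on $[0,\tau]$, with $\Gamma(0)=0$ and $\gamma_0\le\Gamma(\tau)\le\gamma_1$.
\item[(ii)] $G(\cdot|z)$ is a law on $[0,\tau]$ with $G(\{\tau\}|z)\ge\pi$, and $\mu\ge\pi\mu_*$.
\end{itemize}
\end{con}

We denote the law of $O$ by $P_{\theta,\eta}$ and its $m$-fold product by $P^m_{\theta,\eta}$. The data are $n$ independent strata with laws $P^m_{\theta,\eta_i}$, where $\eta_1,\dots,\eta_n\in\HH$ are unknown. The letters $c$ and $C$ stand for positive constants which, unless stated otherwise, depend only on the objects in Conditions \ref{c1} and \ref{c2}. The total variation norm is $\|\cdot\|_v$.

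Put $F=e^{-A}$, $N(t)=1(X\le t,\delta=1)$, $Y(t)=1(X\ge t)$ and
$$
M(t)=N(t)-\int_0^tY(u)\alpha(\Gamma(u),\theta,Z)\Gamma(du).
$$
Functions derived from the core model are evaluated at $(\Gamma(t),\theta,Z)$ when no argument is shown. Following \cite{d2}, let
$$
s[f](t)=E\,Y(t)f(t,Z)\alpha,\qquad s=s[1],\qquad e[f]=s[f]/s,
$$
and let $\cov$ and $\var$ be the covariance and variance associated with the mean $e$. Our conditions give $c\le s\le C$. We use the Hilbert norm
$$
\|f\|^2=\int_0^\tau s[f^2]\,d\Gamma=E\Big(\int_0^\tau f\,dM\Big)^2 .
$$

\subsection{Two information matrices}

For $b\in\mathbb R^d$ define
\begin{align}
b^T\Sigma_0(\theta,\eta)b&=\inf_g\Big\|b^T\dot\ell-g-\ell'\int_0^\cdot g\,d\Gamma\Big\|^2,\label{S0}\\
b^T\Sigma_\infty(\theta,\eta)b&=\inf_{k,\,w_0,\dots,w_k}\Big\|b^T\dot\ell-\sum_{p=0}^kw_p\,\alpha^{(p)}/\alpha\Big\|^2.\label{Sinf}
\end{align}
Here $g$ and the $w_p$ are continuous functions of $t$, and $\alpha^{(p)}$ is the $p$-th derivative in $x$. Both matrices are Gram matrices of projection residuals, and $\Sigma_\infty\le\Sigma_0$.

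The first residual was computed in \cite{d2}. We need it in the form of a boundary value problem for two $\mathbb R^d$-valued functions:
\begin{equation}\label{bvp}
\begin{aligned}
d\varphi&=\big(e[\dot\ell]-e[\ell']\varphi-\lambda/s\big)\,d\Gamma, &\varphi(0)&=0,\\
d\lambda&=\big(s\,\cov[\dot\ell,\ell']-s\,\var[\ell']\varphi+e[\ell']\lambda\big)\,d\Gamma,\qquad &\lambda(\tau)&=0 .
\end{aligned}
\end{equation}
Set
\begin{equation}\label{W}
W=\dot\ell-e[\dot\ell]-(\ell'-e[\ell'])\varphi+\lambda/s,\qquad \ell^*(O)=\int_0^\tau W\,dM .
\end{equation}

\begin{lem}\label{lbvp}
Problem (\ref{bvp}) has a unique solution, bounded uniformly over $\Theta\times\HH$. We have $\Sigma_0=E\ell^*\ell^{*T}=\int s[W\dot\ell^T]\,d\Gamma$, and the eigenvalues of $\Sigma_0$ lie in $[c,C]$.
\end{lem}

\begin{proof}
The coefficients are uniformly bounded. Let $(\varphi^0,\lambda^0)$ solve the equations from the initial value $(0,0)$. Let the scalar pair $(\varphi^1,\lambda^1)$ solve them, with the terms containing $\dot\ell$ deleted, from $(0,1)$. The system for $(-\varphi^1,\lambda^1)$ has nonnegative off-diagonal coefficients, so both functions stay nonnegative and $\lambda^1(\tau)\ge\exp\int e[\ell']d\Gamma\ge c$. The unique solution of (\ref{bvp}) is therefore
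\begin{equation}\label{shoot}
(\varphi,\lambda)=(\varphi^0,\lambda^0)-\frac{\lambda^0(\tau)}{\lambda^1(\tau)}\,(\varphi^1,\lambda^1).
\end{equation}
With $g=d\varphi/d\Gamma$ we have
\begin{equation}\label{orth}
W=\dot\ell-g-\ell'\varphi,\qquad s[W]=\lambda,\qquad s[W\ell']\,d\Gamma=d\lambda .
\end{equation}
If $\Phi=\int_0^\cdot h\,d\Gamma$, then $\int s[W(h+\ell'\Phi)]d\Gamma=\int\lambda\,d\Phi+\int\Phi\,d\lambda=0$. Thus $W$ is the residual in (\ref{S0}), which gives both formulas for $\Sigma_0$.

Finally, $\int_0^tW\alpha\,d\Gamma=\dot A-\varphi(t)\alpha$. By the Cauchy--Schwarz inequality and Condition \ref{c2}(ii), for every $x\le\gamma_0$,
$$
{\rm Var}_{\mu_*}[(b^T\dot A/\alpha)(x,\theta,Z)]\le C\iint(b^TW)^2\,d\Gamma\,d\mu_*\le C\,b^T\Sigma_0b .
$$
Condition \ref{c1}(ii) and compactness of $\Theta$ give the lower bound on the eigenvalues.
\end{proof}

\subsection{Signed mixtures}

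For the rest of this section fix an interior point $\theta_0$ of $\Theta$ and $\eta_0=(\Gamma_0,G_0,\mu_0)\in\HH$ with $\gamma_0<\Gamma_0(\tau)<\gamma_1$. Write $P=P_{\theta_0,\eta_0}$ and omit $\theta_0$ from the arguments of $\alpha$ and $F$.

The first lemma produces two ordered random measures that cannot be told apart with $m$ draws. The use of Ramsey's theorem to hide everything but the order of a sample is known from distribution testing \cite{dkn}, and closely related random sequences appear in \cite{jsc}.

\begin{lem}\label{lram}
Let $J$ be an open interval, $m\ge1$ and $\eps>0$. There is a random pair $(\nu^-,\nu^+)$ of finitely supported probability measures on $J$, taking finitely many values, such that the support of $\nu^-$ lies strictly to the left of that of $\nu^+$ and
$$
\sum_{k=1}^m\big\|E(\nu^--\nu^+)^{\otimes k}\big\|_v\le\eps .
$$
\end{lem}

\begin{proof}
Choose $K$ with $\sum_{k\le m}2^k(1+k^2)/K\le\eps$, and let $J_0\subset J$ be finite. For a subset $y\subset J_0$ with $2K$ elements, let $\nu_y^-$ and $\nu_y^+$ be uniform on its lower and upper half. For symmetric functions $f_k:J_0^k\to[-1,1]$ consider the payoff
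$$
\sum_{k=1}^m\int f_k\,d(\nu_y^--\nu_y^+)^{\otimes k}.
$$
Colour each $k$-subset of $J_0$ by $\lfloor Kf_k\rfloor$. By Ramsey's theorem, applied successively for $k=1,\dots,m$, we can take $J_0$ so large that for every $(f_k)$ some $y$ is monochromatic for all $k$. On $k$-tuples of distinct points of this $y$, the function $f_k$ is within $1/K$ of a constant. The measure $(\nu_y^--\nu_y^+)^{\otimes k}$ has total mass zero and variation $2^k$, and tuples with a repeated point carry a fraction at most $k^2/(2K)$ of that variation. Hence the payoff is at most $\eps$.

By the minimax theorem there is a single law of $y$ for which the expected payoff is at most $\eps$ for all $(f_k)$. The supremum of the expected payoff is the sum in the statement.
\end{proof}

Consider step functions
\begin{equation}\label{step}
\psi(t)=a_11(t>t_1)+a_21(t>t_2),\qquad 0\le t_1<t_2<\tau,
\end{equation}
with $a_1,a_2\ge0$ and $a_1+a_2\le\gamma_1-\Gamma_0(\tau)$. Let $P_\psi$ be the law of $O$ when the censoring and covariate laws are $G_0$ and $\mu_0$ and the failure hazard is
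$$
\alpha(\Gamma_0(t)+\psi(t),z)\,\Gamma_0(dt).
$$
In general $P_\psi$ is outside the model, because the argument of $\alpha$ jumps while no hazard accumulates.

\begin{lem}\label{ljump}
There is a constant $\kappa$, depending only on the core model and on $\HH$, with the following property. For every $\psi$ as in (\ref{step}), every $m$ and every $\eps>0$, there is a finitely supported signed measure $\sigma$ on $\HH$ such that
$$
\sigma(\HH)=1,\qquad\|\sigma\|_v\le\kappa^m,\qquad\Big\|\int P^m_{\theta_0,\eta}\,\sigma(d\eta)-P_\psi^m\Big\|_v\le\eps .
$$
\end{lem}

\begin{proof}
Write $\bar G(t|z)=G([t,\tau]|z)$. The uncensored and censored parts of $P_{\theta_0,(\Gamma,G,\mu_0)}$ are
\begin{equation}\label{parts}
\bar G(t|z)\,(F\alpha)(\Gamma(t),z)\,\Gamma(dt)\mu_0(dz)\qquad\hbox{and}\qquad F(\Gamma(t),z)\,G(dt|z)\mu_0(dz).
\end{equation}
These expressions are linear in $G$, so they also make sense for signed $G$.

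{\it Step 1: a signed censoring law.} For small $h$, the windows $J_i=(t_i,t_i+h)$, $i=1,2$, are disjoint subsets of $(0,\tau)$. Take a pair $(\nu_i^-,\nu_i^+)$ of probability measures in $J_i$ with finite, strictly ordered supports. Let $\Gamma=\Gamma_0+a_1H_1+a_2H_2$, where $H_i$ is a continuous distribution function whose increase lies strictly between the two supports. Put $x_i=\Gamma_0(t_i)+\psi(t_i)$ and $\rho_i(z)=F(x_i,z)/F(x_i+a_i,z)$, and define
$$
k(t,z)=\prod_{i=1}^2\big\{\nu_i^-([t,\tau])+\rho_i(z)\,\nu_i^+([0,t))\big\},\qquad \bar G^\sharp(t|z)=k(t,z)\bar G_0(t|z).
$$
The signed measure $G^\sharp(\cdot|z)$ has mass one. Its variation is bounded by a constant $V$, since $1\le\rho_i\le C$. Let $P^\sharp$ be given by (\ref{parts}) with this $\Gamma$ and $G^\sharp$.

Outside the windows, $k(t,z)F(\Gamma(t),z)$ is the conditional survival function of $T$ under $P_\psi$. Hence $P^\sharp=P_\psi$ there. The function $k$ vanishes wherever $H_i$ increases, so the uncensored part of $P^\sharp$ in $J_i$ has variation at most $C\Gamma_0(J_i)$. In the censored part, the contribution of $k\,dG_0$ has variation at most $C\int G_0(J_i|z)\mu_0(dz)$. Both bounds tend to zero with $h$, as does the $P_\psi$-mass of the windows. It remains to account for the jumps of $k$. Since $\rho_i(z)F(x_i+a_i,z)=F(x_i,z)$, the measures $\nu_i^-$ and $\nu_i^+$ receive asymptotically opposite weights, and
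\begin{equation}\label{dip}
\|P^\sharp-P_\psi-\Delta_1-\Delta_2\|_v\to0\qquad\hbox{as }h\to0 .
\end{equation}
Here $\Delta_i$ is the measure $(\nu_i^--\nu_i^+)(dt)\,P_\psi(X>t_i,Z\in dz)$ placed on $\{\delta=0\}$. The convergence is uniform in the choice of the pairs $(\nu_i^-,\nu_i^+)$.

{\it Step 2: removal of $\Delta_1$ and $\Delta_2$.} Draw the two pairs independently from Lemma \ref{lram}, with tolerance $\eps'\le1$. Expand $(P_\psi+\Delta_1+\Delta_2)^{\otimes m}$ into $3^m$ terms. Except for $P_\psi^m$, the expectation of each term contains a factor $E(\nu_i^--\nu_i^+)^{\otimes j}$ with $j\ge1$, and all its other factors have variation at most one. Taking $h$ and $\eps'$ small, we obtain from (\ref{dip}) that $\|E(P^\sharp)^{\otimes m}-P_\psi^m\|_v\le\eps$.

{\it Step 3: return to genuine censoring laws.} Let $B=(1+V)/(1-\pi)$. Add the same multiple of the point mass at $\tau$ to the positive and negative parts of $G^\sharp(\cdot|z)$, so that their masses become $1+B$ and $B$. This gives $G^\sharp=(1+B)G^+-BG^-$, where $G^\pm$ are probability kernels with mass at least $\pi$ at $\tau$. Let $G^w=(1-w)G^-+wG^+$. Then $(\Gamma,G^w,\mu_0)\in\HH$ for $0\le w\le1$, and $G^{1+B}=G^\sharp$.

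The $m$-fold product of (\ref{parts}) with $G=G^w$ is a polynomial of degree at most $m$ in $w$. Lagrange's formula expresses its value at $1+B$ through its values at $j/m$, $j=0,\dots,m$. The coefficients sum to one, and their absolute values sum to at most
$$
\sum_{j=0}^m\frac{(1+B)^mm^m}{j!\,(m-j)!}\le\{2e(1+B)\}^m .
$$
Averaging over the finitely many outcomes of Step 2 proves the lemma with $\kappa=2e(1+B)$.
\end{proof}

Set $c_2=8\log\kappa$, so that $c_2\ge1$. We now obtain the additional directions in (\ref{Sinf}) as signed mixtures.

\begin{lem}\label{lscore}
Let $S(O)=\int\sum_{p=1}^kw_p(\alpha^{(p)}/\alpha)\,dM$ with continuous $w_p$. Suppose that $n\to\infty$ and $\log n\ge c_2m$. There are functions $\Psi_n(O_1,\dots,O_m)$ and finitely supported signed measures $\sigma_n$ on $\HH$ such that
\begin{itemize}
\item[(i)] $\sigma_n(\HH)=0$, $\|\sigma_n\|_v=O(n^{1/4})$ and $\|\int P^m_{\theta_0,\eta}\sigma_n(d\eta)-\Psi_nP^m\|_v=O(1/n)$;
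\item[(ii)] $|\Psi_n|$ is bounded by a power of $\log n$, and $\int\Psi_n\,dP^m=0$;
\item[(iii)] $m^{-1}\int\{\Psi_n-\sum_jS(O_j)\}^2dP^m\to0$.
\end{itemize}
\end{lem}

\begin{proof}
By linearity we may assume that $S$ has one term, with index $p\ge1$ and weight $w$. Constants in this proof may depend on $p$ and $w$. Let $K=\lfloor n^{1/(8p+8)}\rfloor$. Since $m\le\log n$, every power of $m$ is $o(K)$.

Divide $(0,\tau]$ into $K$ cells $I_l=(u_{l-1},u_l]$ of equal $\Gamma_0$-measure. For $q=0,\dots,p$, let $\psi_{lq}$ equal $0$ before $I_l$, $q/K$ on $I_l$ and $p/K$ after $I_l$. For large $n$ this function has the form (\ref{step}). The density of $P^m_{\psi_{lq}}$ with respect to $P^m$ factors as $\Lambda_l(q/K)R_l$, where
$$
\Lambda_l(a)=\prod_{j:\,\delta_j=1,\,X_j\in I_l}\frac{\alpha(\Gamma_0(X_j)+a,Z_j)}{\alpha(\Gamma_0(X_j),Z_j)}\;
\exp\Big(-\sum_j\int_{I_l}Y_j\{\alpha(\Gamma_0+a,Z_j)-\alpha(\Gamma_0,Z_j)\}d\Gamma_0\Big).
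$$
The factor $R_l$ comes from times after $I_l$. It does not depend on $q$ and equals $1+O(m/K)$. Define
$$
\Psi_n=\sum_{l=1}^Kw(u_l)\,K^p\sum_{q=0}^p(-1)^{p-q}\binom pq\Lambda_l(q/K)R_l .
$$
Then $\Psi_nP^m$ is a linear combination of the laws $P^m_{\psi_{lq}}$. Its coefficients sum to zero, and their absolute values sum to $O(K^{p+1})=O(n^{1/8})$. As $\kappa^m\le n^{1/8}$, Lemma \ref{ljump} gives (i). Also $\int\Psi_ndP^m=0$.

On $[0,p/K]$, the derivatives of $\Lambda_l$ of orders $1,\dots,p+1$ are $O(m/K)$ if $I_l$ contains no failure. They are $O(m^{p+1})$ in the other cells, of which there are at most $m$. The mean value theorem for finite differences gives
$$
|\Psi_n|=O(m^{p+2}),\qquad\Psi_n=\sum_lw(u_l)\Lambda_l^{(p)}(0)+O(m^{p+3}/K).
$$
This proves (ii). Next, the difference
$$
\Lambda_l^{(p)}(0)-\sum_j\int_{I_l}(\alpha^{(p)}/\alpha)\,dM_j
$$
is $O(m^2/K^2)$ for a cell with no failure and $O(m/K)$ for a cell with exactly one. The probability that some cell contains two failures is $O(m^2/K)$. Thus $\Psi_n$ is within $O(m^{p+3}K^{-1/2})$ in $L_2(P^m)$ of $\sum_j\int w^K(\alpha^{(p)}/\alpha)dM_j$, where $w^K=w(u_l)$ on $I_l$. Since $w^K\to w$ uniformly, the martingale isometry gives (iii).
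\end{proof}

\subsection{Local minimax bounds}

Put $\eps_{nm}=(nm)^{-1/8}$. Let $\NN_{nm}$ be the set of $(\theta,\eta_1,\dots,\eta_n)\in\Theta\times\HH^n$ such that $|\theta-\theta_0|\le\eps_{nm}$ and, for all but at most $n\eps_{nm}$ indices $i$,
$$
G_i=G_0,\qquad\mu_i=\mu_0,\qquad\Gamma_i\ll\Gamma_0,\qquad|d\Gamma_i/d\Gamma_0-1|\le\eps_{nm}.
$$
Thus all but a vanishing fraction of the strata are close to $\eta_0$. By Lemma \ref{lbvp} and continuous dependence of (\ref{shoot}) on the coefficients of (\ref{bvp}), the average $\bar\Sigma_0=n^{-1}\sum_i\Sigma_0(\theta,\eta_i)$ tends to $\Sigma_0(\theta_0,\eta_0)$ uniformly on $\NN_{nm}$.

Fix a nonzero $u\in\mathbb R^d$ and a bounded, continuous, even loss $L\ge0$ that is nondecreasing on $[0,\infty)$. The local minimax risk is
$$
R_{nm}=\inf_{\hat\theta}\ \sup_{\NN_{nm}}E\,L\big(\sqrt{nm}\;u^T(\hat\theta-\theta)\big).
$$
For a nonnegative definite matrix $\Sigma$ let $v=\sup\{(u^Tb)^2/b^T\Sigma b:u^Tb\ne0\}$, which equals $u^T\Sigma^{-1}u$ if $\Sigma$ is nonsingular. Put $\RR(\Sigma)=EL(\sqrt v\,\xi)$ with $\xi$ standard normal, and $\RR(\Sigma)=\sup L$ if $v=\infty$. In expressions of this kind, $\Sigma_0$ and $\Sigma_\infty$ are evaluated at $(\theta_0,\eta_0)$.

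\begin{prop}\label{plower}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{itemize}
\item[(i)] If $nm\to\infty$, then $\liminf R_{nm}\ge\RR(\Sigma_0)$.
\item[(ii)] If $n\to\infty$ and $\log n\ge c_2m$, then $\liminf R_{nm}\ge\RR(\Sigma_\infty)$. Here $m$ may be bounded or unbounded.
\end{itemize}
\end{prop}

\begin{proof}
We use the local asymptotic minimax theorem in the following form \cite[Theorem 3.11.5]{vw}. Suppose that experiments indexed by $h\in\mathbb R$ have log likelihood ratios $h\Delta_n-h^2J/2+o_P(1)$, where $\Delta_n\Rightarrow N(0,J)$ and $J>0$. Then for any real $a$ and any, possibly randomized, statistics $\hat a_n$,
\begin{equation}\label{lam}
\sup_{I\ {\rm finite}}\liminf_n\max_{h\in I}E_hL(\hat a_n-ah)\ge EL(a\xi/\sqrt J).
\end{equation}

Fix $b$ with $u^Tb\ne0$ and a continuous function $w_0$. Let $\theta_h=\theta_0+hb/\sqrt{nm}$, and obtain $\eta_h$ from $\eta_0$ by multiplying $d\Gamma_0$ by $1-hw_0/\sqrt{nm}$. This smooth parametric path has the bounded score
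$$
S_0=\int\Big(b^T\dot\ell-w_0-\ell'\int_0^\cdot w_0\,d\Gamma_0\Big)dM .
$$
Giving every stratum the parameter $(\theta_h,\eta_h)$, applying (\ref{lam}) with $a=u^Tb$, and optimizing over $w_0$ and $b$ proves (i).

For (ii), let $S$ be as in Lemma \ref{lscore} and put $J=E(S_0-S)^2$. By (\ref{Sinf}), we can choose $w_0$ and $S$ so that $J$ is positive and as close to $b^T\Sigma_\infty b$ as we wish. Fix $H>0$. For $|h|\le H$, draw $\eta_1,\dots,\eta_n$ independently from
$$
\Pi_h=(1-\eps_n)\,\delta_{\eta_h}+\frac{H|\sigma_n|-h\sigma_n}{\sqrt{nm}},\qquad\eps_n=\frac{H\|\sigma_n\|_v}{\sqrt{nm}}=O(n^{-1/4}).
$$
For large $n$ this is a probability measure on $\HH$. Since $\eps_n/\eps_{nm}\to0$, Markov's inequality shows that $(\theta_h,\eta_1,\dots,\eta_n)\in\NN_{nm}$ with probability tending to one. As $L$ is bounded, it suffices to bound the risk when the strata are independent with law $\int P^m_{\theta_h,\eta}\Pi_h(d\eta)$.

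We modify this law twice. First, in the component of mass $\eps_n$ we replace $\theta_h$ by $\theta_0$. The log likelihood ratio of $P_{\theta_h,\eta}$ to $P_{\theta_0,\eta}$ is uniformly $O((nm)^{-1/2})$, so the squared Hellinger distance between their $m$-fold products is $O(1/n)$. By convexity, the modification costs $O(\eps_n/n)$ in squared Hellinger distance. Second, we replace $\int P^m_{\theta_0,\eta}\sigma_n(d\eta)$ by $\Psi_nP^m$, which costs $o(1/n)$ in total variation. The result is
\begin{equation}\label{kernel}
(1-\eps_n)P_h^*+\eps_nP^\circ,\qquad P_h^*=P^m_{\theta_h,\eta_h}-\frac{h\,\Psi_nP^m}{(1-\eps_n)\sqrt{nm}},
\end{equation}
where the probability measure $P^\circ$ does not depend on $h$. The measure $P_h^*$ has mass one, and
$$
\frac{dP_h^*}{dP^m}=1+\frac h{\sqrt n}\,\zeta_n+O\Big(\frac mn\Big),\qquad\zeta_n=\frac1{\sqrt m}\Big(\sum_jS_0(O_j)-\frac{\Psi_n}{1-\eps_n}\Big).
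$$
By Lemma \ref{lscore}, $\zeta_n$ has mean zero, is bounded by a power of $\log n$, and satisfies $E\zeta_n^2\to J$. In particular $P^*_h$ is a probability measure for large $n$, and the two modifications change the law of all $n$ strata by $o(1)$ in total variation. The remainder $O(m/n)$ has mean zero and variance $o(1/n)$. Expanding the logarithm and using Lindeberg's theorem, we find that the $n$-fold products of $P_h^*$ satisfy the hypothesis of (\ref{lam}).

A sample from (\ref{kernel}) is obtained from a sample from $P_h^*$ by a randomization that does not involve $h$. Hence (\ref{lam}), with $H$ arbitrarily large, gives $\liminf R_{nm}\ge EL(u^Tb\,\xi/\sqrt J)$. Let $J$ approach $b^T\Sigma_\infty b$ and optimize over $b$.
\end{proof}

Polynomial arguments have long been used to construct least favourable mixtures; see \cite{lns}. The exceptional strata above have steep transformations and concentrated censoring laws. They are admitted because $\HH$ is invariant under increasing changes of time scale. We make no claim about classes with uniform smoothness restrictions.

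\section{Examples}

In the first three examples the core is a scale regression model,
$$
A(x,\theta,z)=A_0(rx),\qquad r=e^{\theta^Tz},
$$
where $\alpha_0=A_0'$ is positive and real analytic on $[0,\infty)$ and ${\rm Var}_{\mu_*}Z$ is positive definite. Condition \ref{c1} holds. For part (ii), note that $\dot A/\alpha=xz$. For part (iii), the identity $xe^{\theta^Tz}=h(x)e^{\theta'^Tz}$ makes $(\theta-\theta')^Tz$ constant on the support of $\mu_*$.

\begin{ex}\label{ecox}
{\it Proportional hazards is the only scale model with a single bound.} If $\alpha_0$ is constant, then $\alpha^{(p)}=0$ for $p\ge1$ and $\Sigma_\infty=\Sigma_0$. If $\alpha_0$ is not constant and $\theta\ne0$, then for every $\eta\in\HH$,
$$
\theta^T\Sigma_\infty\theta<\theta^T\Sigma_0\theta .
$$
Indeed, equality would make $\theta^TW$ orthogonal to all functions $w\,\alpha^{(p)}/\alpha$, $p\ge0$. It would follow that $\cov[\theta^TW,\alpha^{(p)}/\alpha](t)=0$ for $\Gamma$-almost every $t$. Choose $p\ge1$ with $\alpha_0^{(p)}(0)\ne0$. As $t\downarrow0$ we have $\varphi(t)\to0$ and $\dot\ell\to z$, so this covariance equals
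$$
\frac{\alpha_0^{(p)}(0)}{\alpha_0(0)}\,\cov[\log r,r^p](t)+o(1).
$$
Both $\log r$ and $r^p$ increase strictly with $r$. The law of $Z$ that defines $e$ dominates $c\mu_*$, and $r$ is nondegenerate under $\mu_*$. Hence $\cov[\log r,r^p](t)$ is bounded away from zero, a contradiction.
\end{ex}

\begin{ex}\label{eodds}
{\it Generalized odds ratio model.} Let $\alpha_0(x)=(1+\varrho x)^{-1}$ with known $\varrho>0$; the value $\varrho=1$ gives proportional odds. Then $\alpha^{(p)}/\alpha=p!\,(-\varrho\alpha)^p$, and $\alpha=(r^{-1}+\varrho\Gamma(t))^{-1}$ is strictly increasing in $r$. By the Stone--Weierstrass theorem, the sums in (\ref{Sinf}) are uniformly dense in the continuous functions of $(t,r)$. The function $\theta^T\dot\ell=(\log r)/(1+\varrho r\Gamma(t))$ is of this type, so $\Sigma_\infty\theta=0$.

Suppose that $u^T\theta_0\ne0$, $n\to\infty$ and $\log n\ge c_2m$. Proposition \ref{plower} shows that for every estimator and every $K$,
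$$
\sup_{\NN_{nm}}P\big(\sqrt{nm}\,|u^T(\hat\theta-\theta)|>K\big)\to1 .
$$
In contrast, Proposition \ref{ppool} gives an efficient estimator when $\log n\le c_1m$.
\end{ex}

\begin{ex}\label{elin}
{\it Linear hazard model.} Let $\alpha_0(x)=1+x$, so that $\alpha=r+r^2x$. Suppose that $d=1$, $0\notin\Theta$, and the support of $\mu_*$ has at least three points. All derivatives of $\alpha$ in $x$ lie in the span of $r$ and $r^2$. For small $x$, the function $\dot\alpha=zr+2zr^2x$ is at positive $L_2(\mu_*)$ distance from this span, since $z$ cannot be an affine function of $e^{\theta z}$ on three points. Together with Example \ref{ecox}, this gives
$$
0<\Sigma_\infty<\Sigma_0 .
$$
Condition \ref{c3} below holds. Thus, as $m\to\infty$, the rate $\sqrt{nm}$ is available for all $n$, but the optimal variance rises from $1/\Sigma_0$ to exactly $1/\Sigma_\infty$.
\end{ex}

\begin{ex}
{\it Two samples.} Take any core model satisfying Condition \ref{c1}, with $\ZZ=\{z_0,z_1\}$, and suppose that the two hazards are not proportional at $\theta$. By analyticity, $\ell'(x,\theta,z_0)\ne\ell'(x,\theta,z_1)$ for all but finitely many $x\in[0,\gamma_1]$. For such $x$, the functions $1$ and $\ell'$ span all functions of $z$. Hence $\Sigma_\infty=0$.
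\end{ex}

\section{Estimation}

We begin with one stratum. The basic estimating function is that of \cite{d1,d2}, with the transformation estimated as in \cite{bn}. We define it for a general finite complex measure $Q$ on the sample space. Let $Q_1(dt,dz)$ be the restriction of $Q$ to $\{\delta=1,X>0\}$, put
$$
s_Q[f](t,x,\theta)=\int Y(t)\,(f\alpha)(x,\theta,Z)\,dQ,
$$
and form $e_Q$, $\cov_Q$ and $\var_Q$ accordingly. Let $\Gamma=\Gamma_{\theta,Q}$ solve
\begin{equation}\label{volt}
\Gamma(t)=\int_{(0,t]}\frac{Q_1(dv,\ZZ)}{s_Q[1](v,\Gamma(v-),\theta)} .
\end{equation}
Let $(\varphi,\lambda)$ solve (\ref{bvp}) with these ingredients, using the left limits of $\Gamma$, $\varphi$ and $\lambda$ in all integrands. With the same convention, set
\begin{equation}\label{U}
U(\theta,Q)=\int\big\{\dot\ell-e_Q[\dot\ell]-(\ell'-e_Q[\ell'])\varphi\big\}\,Q_1(dt,dz).
\end{equation}
For the empirical measure $\mathbb P_k$ of $k$ observations, these equations are finite recursions.

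To select a root we need a starting value. Fix a compact complex neighbourhood $\cal K$ of $[0,\gamma_1]\times\Theta$ inside the domain in Condition \ref{c1}(i). Let $\FF$ be a compact subset of $C(\ZZ)$ with dense linear span that contains the coordinates of
$$
1,\quad\ell',\quad\dot\ell,\quad\alpha,\quad\ell'\alpha,\quad\dot\ell\alpha,\quad\ell'^2\alpha,\quad\ell'\dot\ell\alpha
$$
for all $(x,\theta)\in\cal K$. Define
$$
\|Q\|_*=\sup\Big\{\Big|\int f(Z)1(X\in I,\delta=i)\,dQ\Big|:\ f\in\FF,\ I\hbox{ an interval},\ i=0,1\Big\}.
$$
Let $\tilde\theta_k$ minimize $\inf_{\eta\in\HH}\|\mathbb P_k-P_{\theta,\eta}\|_*$ over a finite $k^{-1}$-net of $\Theta$. This criterion is measurable: by invariance it depends on the times only through the ordering of $0,X_1,\dots,X_k,\tau$, and it is continuous in the covariates.

Run Newton's iteration for $U(\cdot,\mathbb P_k)=0$ from $\tilde\theta_k$. If the iterates are defined, stay within distance one of $\tilde\theta_k$ and converge, let $T_k$ be their limit. Otherwise let $T_k=\tilde\theta_k$.

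We remove the bias of $T_m$ by the generalized jackknife of Schucany, Gray and Owen \cite{sgo}. The advantage of widely spaced subsample sizes is known from \cite{jh,kol}. Here the order of the jackknife is proportional to the sample size. Let $D=\lfloor\epsilon_0m\rfloor$, where $\epsilon_0\le1/2$ is a small constant chosen in Section 5 and $m$ is large enough that $D\ge1$. Put $q=\lfloor m/(2D)\rfloor$ and $k_l=m-lq$ for $l=0,\dots,D$. Let $\bar T_k$ be the average of $T_k$ over all subsamples of size $k$, and define
\begin{equation}\label{jack}
\hat\theta^J_m=\sum_{l=0}^D\omega_l\,\bar T_{k_l},\qquad\omega_l=\prod_{j\ne l}\frac{k_l}{k_l-k_j}.
\end{equation}
This estimator serves to prove attainability; we do not address its computation.

\begin{prop}\label{pbias}
Under Conditions \ref{c1} and \ref{c2}, uniformly in $(\theta,\eta)\in\Theta\times\HH$,
$$
|E\hat\theta^J_m-\theta|\le Ce^{-cm},\qquad E\Big|\hat\theta_m^J-\theta-\frac1m\sum_{j=1}^m\Sigma_0^{-1}\ell^*(O_j)\Big|^2\le\frac C{m^2}.
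$$
\end{prop}

The exponential order of the bias is optimal in the model of Example \ref{eodds}. If an estimator had variance $O(1/m)$ and bias $O(e^{-c_2m})$ uniformly, its average over $n=\lceil e^{c_2m}\rceil$ strata would be uniformly $\sqrt{nm}$-consistent, which we have shown to be impossible.

To pool the strata, reserve $m'=\lceil\sqrt m\rceil$ subjects of each stratum as a pilot sample. From the pilot sample of stratum $i$, compute the symmetric part of $-\dot U(\tilde\theta_{m'},\mathbb P_{m'})$, or the identity matrix if this is undefined. Truncate its eigenvalues to the interval in Lemma \ref{lbvp} and call the result $\hat\Sigma_i$. Let $\hat\theta_i$ be the estimator (\ref{jack}) computed from the other $m-m'$ subjects, and put
$$
\hat\theta=\Big(\sum_{i=1}^n\hat\Sigma_i\Big)^{-1}\sum_{i=1}^n\hat\Sigma_i\hat\theta_i .
$$

\begin{prop}\label{ppool}
Under Conditions \ref{c1} and \ref{c2} there is a constant $c_1>0$ with the following property. If $m\to\infty$ and $\log n\le c_1m$, then along every sequence of parameters in $\Theta\times\HH^n$,
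$$
\sqrt{nm}\;\bar\Sigma_0^{1/2}(\hat\theta-\theta)\Rightarrow N(0,I_d).
$$
In particular $R_{nm}\to\RR(\Sigma_0)$.
\end{prop}

Our last result shows that the second bound is exact for core models of finite rank.

\begin{con}\label{c3}
For $x\in[0,\gamma_1]$ and $\theta$ in a neighbourhood of $\Theta$, we have $\alpha(x,\theta,z)=\beta(x,\theta)^Ta(\theta,z)$ with finite dimensional vectors $\beta$ and $a$. The function $a$ and its first two derivatives in $\theta$ are jointly continuous. For each $\theta\in\Theta$, the coordinates of $\beta(\cdot,\theta)$ are linearly independent, and those of $a(\theta,\cdot)$ are linearly independent in $L_2(\mu_*)$.
\end{con}

\begin{prop}\label{prank}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c3}. Let $m\to\infty$, with $n$ arbitrary. There is an estimator $\check\theta$ such that
$$
\sqrt{nm}\;\bar\Sigma_\infty^{1/2}(\check\theta-\theta)\Rightarrow N(0,I_d),\qquad\bar\Sigma_\infty=\frac1n\sum_i\Sigma_\infty(\theta,\eta_i),
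$$
along every sequence of parameters for which $\bar\Sigma_\infty^{-1}$ is bounded. If $\Sigma_\infty(\theta_0,\eta_0)$ is nonsingular and $\log n\ge c_2m$, then $R_{nm}\to\RR(\Sigma_\infty)$.
\end{prop}

The estimator $\check\theta$ is defined in Section 5.4. It uses weighted least squares within risk sets, as in the theory of additive hazards \cite{aal,ms}.

\section{Proofs of Propositions 4.1--4.3}

In Sections 5.1 and 5.2, $(\theta_0,\eta_0)$ is an arbitrary point of $\Theta\times\HH$ and $P=P_{\theta_0,\eta_0}$. All constants are uniform in this point.

\subsection{Two auxiliary lemmas}

\begin{lem}\label{lcons}
For each $\eps>0$ there are positive constants $c_\eps$ and $C_\eps$ such that
$$
P^k(\|\mathbb P_k-P\|_*>\eps)+P^k(|\tilde\theta_k-\theta_0|>\eps)\le C_\eps e^{-c_\eps k}.
$$
\end{lem}

\begin{proof}
Approximate $\FF$ by a finite net in the supremum norm, and bracket the intervals using quantiles of $X$. The number of brackets needed does not depend on $P$, so Hoeffding's inequality bounds the first probability.

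The map $\theta\mapsto P_{\theta,\eta}$ is uniformly Lipschitz in total variation. For the second probability it therefore suffices to show that $\|P_{\theta_k,\eta_k}-P_{\theta'_k,\eta'_k}\|_*\to0$ implies $\theta_k-\theta_k'\to0$. Both $\HH$ and $\|\cdot\|_*$ are invariant under increasing homeomorphisms of $[0,\tau]$. We may thus assume that $\Gamma_k+\Gamma_k'$ is linear, so that both functions are uniformly Lipschitz. From any subsequence we can extract one along which $\theta_k\to\theta$ and $\theta'_k\to\theta'$, the transformations converge uniformly to $\Gamma$ and $\Gamma'$, and the two laws of $(T',Z)$ converge weakly. Both weak limits dominate $\pi^2\delta_\tau\otimes\mu_*$.

For a continuous function of $O$, its conditional expectation given $(T',Z)$ is continuous and converges uniformly. Hence the two laws of $O$ converge weakly to the laws generated by the limiting parameters. These limits coincide, since $\|\cdot\|_*$ controls the integrals of $h(X,\delta)f(Z)$ for smooth $h$ and $f\in\FF$. The law of $O$ determines the conditional cumulative hazard on $[0,\tau]$ for $\mu_*$-almost every $z$. So $A(\Gamma(t),\theta,z)=A(\Gamma'(t),\theta',z)$ on the support of $\mu_*$, and Condition \ref{c1}(iii) gives $\theta=\theta'$.
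\end{proof}

The next lemma extends the estimator analytically to a set of complex measures that is small in $\|\cdot\|_*$ but large in total variation.

\begin{lem}\label{lhol}
There are constants $\rho,\rho'>0$ and a holomorphic map $T$ from
$$
\DD=\{Q:\ \|Q-P\|_v<100,\ \|Q-P\|_*<\rho\}
$$
to $\mathbb C^d$ such that
\begin{itemize}
\item[(i)] $T(P)=\theta_0$, $|T(Q)-\theta_0|\le1$ and $|T(Q)-T(Q')|\le C\|Q-Q'\|_*$;
\item[(ii)] the derivative of $T$ at $P$ is $H\mapsto\Sigma_0^{-1}\int\ell^*dH$;
\item[(iii)] $T_k=T(\mathbb P_k)$ whenever $\mathbb P_k\in\DD$ and $|\tilde\theta_k-\theta_0|\le\rho'$;
\item[(iv)] for $Q\in\DD$ and $|\theta-\theta_0|\le\rho'$,
$$
\sup_t|\Gamma_{\theta,Q}(t)-\Gamma_0(t)|+|\dot U(\theta,Q)+\Sigma_0|\le C(|\theta-\theta_0|+\|Q-P\|_*).
$$
\end{itemize}
Holomorphy refers to the norm $\|\cdot\|_v$, in which $\DD$ is open.
\end{lem}

\begin{proof}
{\it Step 1: a Volterra system.} Use the two solutions $(\varphi^0,\lambda^0)$ and $(\varphi^1,\lambda^1)$ of initial value problems from Lemma \ref{lbvp}, now formed with $(\theta,Q)$. Let $U^0(t)$ be the integral (\ref{U}) over $(0,t]$ with $\varphi^0$ in place of $\varphi$. Let $U^1(t)$ be the same integral with $\varphi^1$ and without the terms in $\dot\ell$. By (\ref{shoot}),
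\begin{equation}\label{Ushoot}
U(\theta,Q)=U^0(\tau)-U^1(\tau)\lambda^0(\tau)/\lambda^1(\tau).
\end{equation}
The vector $y=(\Gamma,\varphi^0,\lambda^0,U^0,\varphi^1,\lambda^1,U^1)$ solves an equation $y=\Phi_{\theta,Q}\,y$, where
$$
(\Phi_{\theta,Q}\,y)(t)=y(0)+\int_{(0,t]\times\ZZ}B_{\theta,Q}(v,z,y(v-))\,Q_1(dv,dz)
$$
and $y(0)$ is fixed. Write $x$ for the first coordinate of $y$. Each coordinate of $B_{\theta,Q}$ is a finite sum of products of two factors. The first is a polynomial in $y$, the averages $s_Q[\cdot](v,x,\theta)$ and $1/s_Q[1](v,x,\theta)$. The second is $f(x,\theta,z)$, where $f$ is $1$, $\ell'$ or a coordinate of $\dot\ell$.

Let $y_0$ be the solution at $(\theta_0,P)$. It is continuous, has uniformly bounded variation, and its first coordinate is $\Gamma_0$. Assume from now on that $\|Q-P\|_v<100$. Since $s\ge c$, there is $r_0>0$ such that $B_{\theta,Q}(v,z,y)$ is holomorphic, bounded and Lipschitz in $(y,\theta)$ when $|y-y_0(v)|$, $|\theta-\theta_0|$ and $\|Q-P\|_*$ are at most $r_0$.

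For two such pairs $(\theta,Q)$ and $(\theta',Q')$, and a path $y$ within $r_0$ of $y_0$ with variation at most $V$, we claim that
\begin{equation}\label{stab}
\sup_t|\Phi_{\theta,Q}\,y-\Phi_{\theta',Q'}\,y|\le C(1+V)\big(|\theta-\theta'|+\|Q-Q'\|_*\big).
\end{equation}
The change in the integrand is bounded in this way by the definition of $\FF$. To treat the change in the integrator, write $f(x,\theta,z)$ as the Cauchy integral of $f(\zeta,\theta,z)/(\zeta-x)$ over a fixed contour around $[0,\gamma_1]$ within $\cal K$; we take $r_0$ small enough that $x$ stays inside and away from the contour. The integrand becomes a bounded mixture of products $k(v)f(\zeta,\theta,z)$. Here $f(\zeta,\theta,\cdot)\in\FF$, and $k$ is bounded with variation at most $C(1+V)$, because the same is true of $v\mapsto s_Q[\cdot](v,x(v-),\theta)$. Such a $k$ is a mixture of indicators of intervals with total weight at most $C(1+V)$. This proves (\ref{stab}).

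{\it Step 2: solution of the system.} Start Picard's iteration at $y_0$. By (\ref{stab}), the first increment is at most $\Delta=C(|\theta-\theta_0|+\|Q-P\|_*)$. The integrand uses left limits, so increment number $j+1$ is at most $\Delta(C\|Q\|_v)^j/j!$, even if $Q$ has atoms. When $\Delta$ is below a fixed constant, the iterates stay within $r_0$ of $y_0$ and converge uniformly to a solution $y_{\theta,Q}$, whose variation is at most $C$. Gronwall's inequality and (\ref{stab}) give
\begin{equation}\label{lip}
\sup_t|y_{\theta,Q}-y_{\theta',Q'}|\le C\big(|\theta-\theta'|+\|Q-Q'\|_*\big).
\end{equation}
Each iterate is holomorphic on finite dimensional complex affine families of $(\theta,Q)$, and so is the limit. A bounded function with this property on an open subset of a Banach space is holomorphic \cite{muj}. Since $\lambda^1(\tau)\ge c$ at $(\theta_0,P)$, formula (\ref{Ushoot}) shows that $U$ is bounded and holomorphic, and obeys the Lipschitz bound (\ref{lip}), when $|\theta-\theta_0|$ and $\|Q-P\|_*$ are below a fixed constant.

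{\it Step 3: the derivative.} Let $W_{\theta,Q}$ be (\ref{W}) formed with $(\theta,Q)$. Since $s_Q[W_{\theta,Q}]=\lambda(t-)$, equation (\ref{volt}) implies
$$
U(\theta,Q)=\int\Big[\int_{(0,\tau]}W_{\theta,Q}\,\big\{N(dt)-Y(t)\alpha(\Gamma_{\theta,Q}(t-),\theta,Z)\Gamma_{\theta,Q}(dt)\big\}\Big]dQ .
$$
In particular $U(\theta_0,P)=0$. Differentiate along $(\theta_0+\zeta b,P+\zeta H)$ at $\zeta=0$. By Cauchy's estimates, $W_{\theta,Q}$ is differentiable in the supremum norm, and by (\ref{volt}) the function $\Gamma_{\theta,Q}$ has a derivative $\dot\Gamma$ in the variation norm. The variation of $W$ contributes the mean of a martingale integral, which is zero. The derivative is therefore
$$
\int\ell^*dH-\int s[W\dot\ell^T]b\,d\Gamma_0-\int s[W]\,d\dot\Gamma-\int s[W\ell']\,\dot\Gamma(t-)\,d\Gamma_0 .
$$
By (\ref{orth}), the last two integrals add up to $\lambda(\tau)\dot\Gamma(\tau)-\lambda(0)\dot\Gamma(0)=0$. By Lemma \ref{lbvp}, the derivative equals $\int\ell^*dH-\Sigma_0b$. Together with (\ref{lip}) and Cauchy's estimates, this proves (iv).

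{\it Step 4: the root.} By (iv) and the bound on $\Sigma_0^{-1}$, we can choose $r_1\le1$ and then $\rho$ so that, for $Q\in\DD$, the map $\theta\mapsto\theta+\Sigma_0^{-1}U(\theta,Q)$ sends the complex ball $|\theta-\theta_0|\le r_1$ into itself with Lipschitz constant $1/2$. Its fixed point $T(Q)$ is a uniform limit of holomorphic functions. It satisfies (i) by Step 2 and (ii) by Step 3. On this ball, $\dot U^{-1}$ and the second derivatives of $U$ are bounded. Newton's iteration thus converges to $T(Q)$ from all points within a fixed distance of it. Decreasing $\rho$ and $\rho'$ gives (iii).
\end{proof}

\subsection{Proof of Proposition \ref{pbias}}

Let $T^{[r]}$ be the symmetric $r$-linear form in the Taylor expansion
$$
T(P+H)=\theta_0+\sum_{r\ge1}T^{[r]}(H,\dots,H).
$$
The set $\DD$ contains a total variation ball of fixed radius about $P$. Cauchy's estimates and polarization give a constant $B\ge2$ such that $|T^{[r]}(H_1,\dots,H_r)|\le B^r$ whenever all $\|H_i\|_v\le2$. Define
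$$
h_r(o_1,\dots,o_r)=T^{[r]}(\delta_{o_1}-P,\dots,\delta_{o_r}-P).
$$
These kernels are measurable, since $T$ was constructed by iteration, and $h_1=\Sigma_0^{-1}\ell^*$.

Each $h_r$ has mean zero in each argument. To see this, fix $o_2,\dots,o_r$. The average of $h_r(\cdot,o_2,\dots,o_r)$ over a sample of size $k$ is $T^{[r]}(\mathbb P_k-P,\delta_{o_2}-P,\dots,\delta_{o_r}-P)$. By Cauchy's formula on a small torus and Lemma \ref{lhol}(i), it is bounded by a constant, depending on $r$, times $\|\mathbb P_k-P\|_*$. It thus tends to zero, and the law of large numbers identifies the limit with the mean.

Let $\mathbb U_r$ be the U-statistic with kernel $h_r$ based on all $m$ observations. These statistics have mean zero and are mutually orthogonal, and
$$
E|\mathbb U_r|^2\le B^{2r}\Big/\binom mr\le(B^2r/m)^r .
$$
If $\epsilon_0B^2\le1/2$, it follows that
\begin{equation}\label{ustat}
E\Big|\sum_{r=2}^D\mathbb U_r\Big|^2\le\frac{B^4}{m^2}\sum_{r\ge2}r^22^{2-r}\le\frac C{m^2}.
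\end{equation}

We next apply the jackknife to the Taylor polynomial
$$
V_k=\theta_0+\sum_{r=1}^Dk^{-r}\sum_{j_1,\dots,j_r\le k}h_r(O_{j_1},\dots,O_{j_r}).
$$
Average its $r$-th term over all subsamples of size $k$, and group the index tuples by the number $j$ of distinct entries. The result has the form
$$
\sum_{j=1}^r\frac{k(k-1)\cdots(k-j+1)}{k^r}\;\mathbb U_{rj},
$$
where $\mathbb U_{rj}$ does not depend on $k$ and $\mathbb U_{rr}=\mathbb U_r$. This is a polynomial in $1/k$ of degree less than $r$, with constant term $\mathbb U_r$. The $\omega_l$ are the Lagrange weights for extrapolation from the nodes $1/k_l$ to zero. Hence, with a bar again denoting the average over subsamples,
\begin{equation}\label{exact}
\sum_l\omega_l\bar V_{k_l}=\theta_0+\sum_{r=1}^D\mathbb U_r .
\end{equation}
Since $q\ge m/(4D)$, the weights satisfy
$$
\sum_l|\omega_l|\le\sum_l\frac{(m/q)^D}{l!\,(D-l)!}\le\frac{(8D)^D}{D!}\le22^D .
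$$

It remains to compare $T_k$ with $V_k$ for $k\ge m/2$. Suppose that $\|\mathbb P_k-P\|_*<\rho/50$ and $|\tilde\theta_k-\theta_0|\le\rho'$. Then $P+\zeta(\mathbb P_k-P)\in\DD$ for $|\zeta|<50$. Lemma \ref{lhol} and Cauchy's estimates on this disc give $|T_k-V_k|\le\sum_{r>D}50^{-r}\le50^{-D}$. By Lemma \ref{lcons}, the complementary event has probability at most $Ce^{-2c_0m}$, where $c_0>0$ does not depend on $\epsilon_0$. On that event $|T_k-V_k|\le CB^D$. Minkowski's inequality and (\ref{exact}) now yield
$$
\Big(E\Big|\hat\theta_m^J-\theta_0-\sum_{r=1}^D\mathbb U_r\Big|^2\Big)^{1/2}\le(22/50)^D+C(22B)^De^{-c_0m}.
$$
Choose $\epsilon_0$ so that also $\epsilon_0\log(22B)\le c_0/2$. The right side is then at most $Ce^{-cm}$. The bound on the bias follows because $E\mathbb U_r=0$, and the second assertion follows from (\ref{ustat}). \qed

\subsection{Proof of Proposition \ref{ppool}}

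By Lemmas \ref{lcons} and \ref{lhol}(iv), and since $\hat\Sigma_i$ is bounded, $E|\hat\Sigma_i-\Sigma_0(\theta,\eta_i)|^2\to0$ uniformly. In particular $n^{-1}\sum_i\hat\Sigma_i-\bar\Sigma_0\to0$ in probability. Let $\ell_i^*$ be the efficient score (\ref{W}) of stratum $i$, and write
$$
\hat\Sigma_i(\hat\theta_i-\theta)=\frac1m\sum_{j=1}^m\ell_i^*(O_{ij})+r_i .
$$
The variables $\hat\Sigma_i$ and $\hat\theta_i$ are independent, and $m'/m\to0$. Proposition \ref{pbias} therefore gives $E|r_i|^2=o(1/m)$ and $|Er_i|\le Ce^{-c_1m}$, uniformly, for some $c_1\in(0,c_2)$. The $r_i$ are independent, so
$$
E\Big|\sqrt{m/n}\sum_ir_i\Big|^2\le o(1)+Cnm\,e^{-2c_1m},
$$
which tends to zero if $\log n\le c_1m$. The scores $\ell^*_i$ are uniformly bounded and $\bar\Sigma_0\ge cI_d$. Thus
$$
\sqrt{nm}\,(\hat\theta-\theta)=\bar\Sigma_0^{-1}\frac1{\sqrt{nm}}\sum_{i,j}\ell_i^*(O_{ij})+o_P(1),
$$
and Lindeberg's theorem gives the normal limit. As this holds along every sequence of parameters and $L$ is bounded and continuous, $\limsup R_{nm}\le\RR(\Sigma_0)$. Proposition \ref{plower}(i) gives the reverse inequality. \qed

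\subsection{Proof of Proposition \ref{prank}}

Linear independence of the coordinates of $a$ allows us to recover $\beta$ linearly from $\alpha$, so $\beta$ is analytic in $x$. Its coordinates are linearly independent, and hence the vectors $\beta^{(p)}(x,\theta)$, $p\ge0$, span the whole space at every $x$. A function $f$ is thus orthogonal to all the sums in (\ref{Sinf}) if and only if $s[fa/\alpha]=0$ almost everywhere with respect to $\Gamma$. It follows that
\begin{equation}\label{V}
\Sigma_\infty=\int s[VV^T]\,d\Gamma=\int s[V\dot\ell^T]\,d\Gamma,\qquad V=(\dot\alpha-K_1K_2^{-1}a)/\alpha,
\end{equation}
where $K_1(t)=E[Y(t)\dot\alpha a^T/\alpha]$ and $K_2(t)=E[Y(t)aa^T/\alpha]$. Conditions \ref{c2} and \ref{c3} give a uniform bound $\det K_2\ge2c_*>0$. Formula (\ref{V}) also shows that $\bar\Sigma_\infty\to\Sigma_\infty(\theta_0,\eta_0)$ uniformly on $\NN_{nm}$.

In each stratum, use the pilot sample to compute $\tilde\theta=\tilde\theta_{m'}$ and $\tilde\Gamma=\Gamma_{\tilde\theta,\mathbb P_{m'}}$. Truncate $\tilde\Gamma$ to $[0,\gamma_1]$, and set it to zero if it is undefined. Both estimators are uniformly consistent by Lemmas \ref{lcons} and \ref{lhol}(iv). For each remaining subject $j$ put
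$$
g_j(t)=1/\alpha(\tilde\Gamma(t),\tilde\theta,Z_j),\qquad f_j(t)=\dot\alpha(\tilde\Gamma(t),\tilde\theta,Z_j),\qquad a_j=a(\vartheta,Z_j),
$$
where $\vartheta$ ranges over a fixed small neighbourhood of $\Theta$. Let $\hat K_1(t,\vartheta)$ and $\hat K_2(t,\vartheta)$ be the averages of $Y_jg_jf_ja_j^T$ and $Y_jg_ja_ja_j^T$ over these subjects. Take a smooth function $\chi$ that vanishes near zero and equals one on $[c_*,\infty)$, and set
$$
v_j(t,\vartheta)=\chi(\det\hat K_2)\,g_j\,(f_j-\hat K_1\hat K_2^{-1}a_j).
$$
These weights and their first two derivatives in $\vartheta$ are uniformly bounded. They are predictable when the pilot sample and the covariates are included in the initial $\sigma$-field. By construction $\sum_jY_jv_ja_j^T=0$, and so
\begin{equation}\label{zero}
\sum_jY_j(t)\,v_j(t,\vartheta)\,\alpha(x,\vartheta,Z_j)=0\qquad\hbox{for all }t,\ x\hbox{ and }\vartheta .
\end{equation}
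Restoring the stratum index, define
$$
\check U(\vartheta)=\frac1{nm}\sum_{i,j}\int v_{ij}(t,\vartheta)\,N_{ij}(dt).
$$

At the true value $\theta$, identity (\ref{zero}) allows us to replace $N_{ij}$ by $M_{ij}$ exactly. Consistency of the pilot estimators and Chebyshev's inequality give $E|v_{ij}(t,\theta)-V_i(t,Z_{ij})|^2\to0$, uniformly in $t$ and in the parameters. The martingale isometry then yields, for any $n$,
$$
\sqrt{nm}\,\check U(\theta)=\frac1{\sqrt{nm}}\sum_{i,j}\int V_i\,dM_{ij}+o_P(1).
$$
Differentiating (\ref{zero}) gives $\sum_jY_j\dot v_j\alpha=-\sum_jY_jv_j\dot\alpha^T$. Replacing $N_{ij}$ by its compensator and using (\ref{V}), we conclude that the derivative of $\check U$ at $\theta$ is $-\bar\Sigma_\infty+o_P(1)$.

Let $\check\theta$ be the limit of Newton's iteration for $\check U=0$, started at the pilot estimate of the first stratum, and let it equal the starting value if the iteration fails. The starting value is consistent and the second derivatives of $\check U$ are bounded. With probability tending to one, the iteration therefore converges to a root, and
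$$
\check\theta-\theta=(\bar\Sigma_\infty^{-1}+o_P(1))\,\check U(\theta).
$$
Lindeberg's theorem gives the normal limit, and hence $\limsup R_{nm}\le\RR(\Sigma_\infty)$. Proposition \ref{plower}(ii) completes the proof. \qed

\end{document}
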